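\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\BPE}{\mathrm{BPE}}
\newcommand{\cc}{c_\infty}

\title{Greedy BPE Saves at Least $\frac12\bigl(1-e^{-2-1/(\sqrt k+11)}\bigr)$ of the Optimum with Replacement Counts, and $0.4035$ with Overlapping Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Byte-Pair Encoding (BPE) learns a vocabulary through $k$ greedy merges of adjacent symbols. Baliga, Xie and Byju proved that, when pairs are ranked by replacement counts, it saves at least $\frac12(1-(1-\frac2k)^k)$ of what the best $k$ merges save. They also showed that the worst case at budget $k$ exceeds the limit $\frac12(1-e^{-2})$ by between $10^{-9}/\sqrt k$ and $8/\sqrt k$. We prove the guarantee $\frac12(1-e^{-2-1/(\sqrt k+11)})$, which is stronger for every $k\ge36$, and we construct worse inputs. Together these place the coefficient of $1/\sqrt k$ between $\frac12e^{-2}$ and $\frac23e^{-2}$. For the overlapping counts used by deployed trainers we raise the guarantee from $0.38954$ to $0.4035$, against a known upper bound of $0.40407$. This answers their question whether $\frac25$ holds against every optimum. No proof needs a computer.
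\end{abstract}

\section{Introduction}

Many language models take their vocabulary from Byte-Pair Encoding \cite{gage,sennrich}. Training begins with a text written in single letters. In each of $k$ steps it picks a most frequent pair of adjacent symbols and replaces that pair throughout by a new symbol. The number of symbols removed in this way is the \emph{saving}. An early merge can block several better ones, and a worst-case guarantee says how much saving this can cost on any text.

\paragraph{The question.} Let $\OPT(s,k)$ be the largest saving of $k$ merges on a string $s$, where a merge may skip occurrences. Let $\BPE(s,k)$ be the saving of the greedy rule that ranks a pair by the number of replacements it would make. Write $\rho_k$ for the infimum of $\BPE/\OPT$ over strings and tie-breaking, and put
\[
c_k=\tfrac12\bigl(1-(1-\tfrac2k)^k\bigr),\qquad \cc=\tfrac12(1-e^{-2})\approx0.43233 .
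\]
Kozma and Voderholzer \cite{kv} proved $\frac13\le\inf_k\rho_k\le\cc$. The main theorem of Baliga, Xie and Byju \cite[Theorem~13]{bxb} is $\rho_k\ge c_k$, so the infimum is $\cc$.

That theorem leaves two gaps. First, $c_k-\cc$ has order $1/k$, whereas $\rho_k-\cc$ has order $1/\sqrt k$. The latter is proved in \cite[Theorem~16]{bxb} with coefficient $10^{-9}$, while the inputs constructed there have coefficient about $e^{-2}$ on square budgets. Second, deployed trainers count occurrences with overlaps, so that the pair $xx$ scores $2$ in $xxx$ although it saves $1$. The worst ratio of this \emph{overlap greedy} was known only to lie in $[0.38954,\,0.40407]$ \cite[Proposition~20]{bxb}.

\paragraph{Main result.} We close most of both gaps. All three statements hold for every tie-breaking rule.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Main theorem} (Theorem~\ref{thm:main}). For every string and every budget $k$,
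\[
\BPE\;\ge\;\tfrac12\bigl(1-e^{-2-1/(\sqrt k+11)}\bigr)\,\OPT .
\]
The factor exceeds $c_k$ for every $k\ge36$.

\smallskip
\textbf{The finite-budget gap} (Theorems~\ref{thm:main} and~\ref{thm:upper}). As $k\to\infty$,
\[
\tfrac12e^{-2}-o(1)\;\le\;\sqrt k\,(\rho_k-\cc)\;\le\;\tfrac23e^{-2}+o(1).
\]

\textbf{Overlapping counts} (Theorem~\ref{thm:overlap}). For every string and every budget, overlap greedy saves at least $0.4035\,\OPT$.
\end{minipage}}
\end{center}

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Quantity & Known \cite{bxb} & This paper\\
\midrule
$\liminf\sqrt k\,(\rho_k-\cc)$ & $\ge1.5\cdot10^{-9}$ & $\ge\frac12e^{-2}\approx0.0677$\\
$\limsup\sqrt k\,(\rho_k-\cc)$ & $\le8$; $\le e^{-2}\approx0.1353$ along squares & $\le\frac23e^{-2}\approx0.0902$\\
Worst ratio of overlap greedy & in $[0.38954,\,0.40407]$ & in $[0.4035,\,0.40407]$\\
\bottomrule
\end{tabular}
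\caption{Results. The upper end of the last interval is that of \cite{bxb}.}
\end{table}

\paragraph{What this means for deployed trainers.} The worst-case constant of the deployed ranking rule is now known to within $0.0006$, and the guarantee carries over to weighted word lists (Section~\ref{sec:tables}). For replacement counts, the ratio stays a fixed distance above $\cc$ once the budget exceeds the squared alphabet size by a fixed factor. Over bytes it is at least $0.4342$ for $k\ge200{,}000$ (Corollary~\ref{cor:alphabet}).

\paragraph{Relation to earlier work.} The main theorem uses the window structure of \cite{bxb}, which we state in the proof of Lemma~\ref{lem:classes}. Following windows over a short range of steps, and using that greedy never repeats a pair, are ideas from the proof of \cite[Theorem~16]{bxb}. Our additions are the two half-weight witnesses of a long window and the threshold averaging that reduces the problem to an inequality on degrees.

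For overlapping counts we start from the potential with which \cite[Proposition~20(c)]{bxb} proves $\frac25$ against optima whose tokens have at most three letters. That proof already groups labels by their last letter and gives each group an allowance. The second potential on mixed pairs, the tickets, and the unequal left and right prices are new. Our construction uses the four-letter blocks of \cite{kv,bxb} with a new schedule.

\paragraph{Roadmap.} Section~\ref{sec:overview} outlines the ideas and Section~\ref{sec:model} fixes the model. Sections~\ref{sec:main}, \ref{sec:upper} and~\ref{sec:overlap} prove the three theorems. Sections~\ref{sec:tables}--\ref{sec:limits} cover word tables, related work and limitations. The appendix verifies the scalar inequalities.

\section{Technical overview}\label{sec:overview}

\paragraph{Why the gap is $1/\sqrt k$.} No pair used by the optimum can be more frequent than greedy's next gain $g$. For the gains to fall, greedy must therefore destroy occurrences of all $k$ optimal pairs, and the bound $c_k$ is tight only if it does so evenly. But a merge of $(X,Y)$ damages on its left only the $d_X$ optimal pairs that end in $X$, and on its right only the $e_Y$ that begin with $Y$. This concentration gives greedy an advantage proportional to $\frac1{4d_X}+\frac1{4e_Y}$. Greedy's $k$ pairs are distinct, so $d_Xe_Y$ averages at most $k$, and the advantage averages at least $\frac1{2\sqrt k}$.

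\paragraph{Worse inputs.} We let $X$ and $Y$ cycle with the coprime periods $d+1$ and $d$. Each optimal pair is then damaged about twice per cycle, and the gains decay at every step instead of once per phase.

\paragraph{Overlapping counts.} A replacement inside a long optimal token can destroy three of the optimum's savings at once. It also creates two new pairs, and the optimum's tree structure forces these to repeat, except where an earlier merge has absorbed a letter. We credit the new pairs, and make the earlier merge pay for the exceptions. To pass $\frac25$ we use the direction of the scan: merging $xxx$ disturbs its left neighbour and leaves its right neighbour alone.

\section{Model and notation}\label{sec:model}

\paragraph{Merges.} We use the model of \cite{kv,bxb}. A \emph{cut} is a boundary between two positions of $s$. A merge of $(X,Y)$ replaces disjoint occurrences of $XY$ by a fresh symbol. A \emph{partial} merge chooses these freely, and a \emph{full} merge takes all it can in one scan from left to right. $\OPT(s,k)$ is the largest number of replacements made by $k$ partial merges.

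A symbol that is not a letter is \emph{long}, and a pair with exactly one long symbol is \emph{mixed}. A cut is \emph{intact} while the tokens on both sides are single letters. A replacement affects three cuts: the one it erases, its \emph{centre}, and the outer boundaries of its two tokens, its left and right \emph{sides}.

\paragraph{Greedy.} Both rules make full merges, and $s_j$ is the tokenisation after $j$ steps. Greedy picks a pair with the most disjoint occurrences. Its gain at step $j$ is $g_j$, and $G_i=g_1+\dots+g_i$. Overlap greedy picks a pair with the most occurrences, overlaps included. We use two elementary facts \cite[Section~3 and Appendix~E]{bxb}.
\begin{itemize}
\item[(M1)] Under either way of counting, the largest count of a pair never increases.
\item[(M2)] After a full merge of $(X,Y)$ the pair $XY$ never occurs again.
\end{itemize}
We assume that all $k$ steps make a replacement. Otherwise the run ends with one token and is optimal.

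\paragraph{The optimum.} Fix an optimal sequence and put $U=\OPT(s,k)$. Its replacements are the \emph{nodes} of a forest. The \emph{label} of a node is the merge that made it, its \emph{span} is the interval it covers, and its \emph{junction} is the cut it erased. There are $U$ junctions and at most $k$ labels. Nodes with the same label have disjoint spans, spell the same word and root identical labelled trees. In particular the junctions of a label are disjoint occurrences of one pair of letters, the \emph{pair of the label}.

\paragraph{Heights.} We give all cuts the same mass, and measure counts and savings in that unit. When the mass of a set of cuts falls from $y$ to $y-n$, the lost cuts occupy the \emph{heights} $(y-n,y]$, in any order we choose. We write $x_+=\max(x,0)$.

\section{The guarantee for replacement counts}\label{sec:main}

\subsection{Witness classes}

\begin{lemma}[classes]\label{lem:classes}
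Fix $0\le i\le k$. One can give each label either one class of weight $1$, consisting of its intact junctions in $s_i$, or two classes of weight $\frac12$, consisting of cuts that are not intact, so that the following hold. Each class is a set of disjoint occurrences of one pair in $s_i$; no cut lies in two classes; and the weighted sum of the class sizes is at least $U-2G_i$.
\end{lemma}

\begin{proof}
The \emph{shadow} is the tokenisation obtained by applying to $s$ only those of the first $i$ merges that join two letters. A \emph{window} is the interval from one single letter of the shadow to the next, ends included. It is \emph{kept} if all its interior cuts are junctions and both its end letters are single in $s_i$. A kept window is attached to the lowest node whose span contains it. The following is shown in \cite[Lemma~10 and proof of Theorem~11]{bxb}: at least $U-2G_i$ windows are kept, they are attached to distinct nodes, and those attached to nodes of one label carry the same sequence of tokens of $s_i$.

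If a label has no kept windows, or they have two letters, give it the class of its intact junctions. This class contains the interior cut of each of its kept windows.

Otherwise its kept windows contain a two-letter token of the shadow. By (M2) those two letters are not both single in $s_i$, so each window has a long token of $s_i$ strictly inside it. The left boundaries of the first such token form one class, and the right boundaries form the other. The occurrences in a class are disjoint because the spans are. No cut is used twice, since different windows share no interior cut and these cuts are not intact.
\end{proof}

\subsection{A bound in terms of degrees}

Let $d_X$ be the number of labels whose pair ends in $X$, and $e_Y$ the number whose pair begins with $Y$. Both are $0$ for long symbols. Let step $j$ merge $(X_j,Y_j)$. For $\eta>0$ define
\[
\ell(d)=\max_{0\le p\le\eta/4}(p-dp^2),\qquad
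\varepsilon=\frac1k\sum_{j=1}^k\bigl(\ell(d_{X_j})+\ell(e_{Y_j})\bigr)-\bigl(\eta-\ln(1+\eta)\bigr).
\]

\begin{proposition}[degree bound]\label{prop:degree}
If $\varepsilon\ge0$, then $G_k\ge\frac12(1-e^{-2-2\varepsilon})\,U$.
\end{proposition}

\begin{proof}
Put $q=1+\eta$ and $\zeta=\frac12(\eta-\ln q)$, and choose the unit of mass so that $g_k=q$.

\emph{One threshold.} Fix $h\ge1$. Let $i$ be the number of steps with $g_j>qh$, and $i'$ the number with $g_j>h$. Take the classes of Lemma~\ref{lem:classes} at $i$. A class loses a cut when that cut is first a centre or a side. Within a step we give the centres the lowest of the lost heights, and order the other cuts by position. What remains of a class in $s_{i'}$ has mass at most $\max(h,q)$, by (M1). Let $C_j(h)$ be the weighted mass lost in step $j$ at heights above $h$. Then
\begin{equation}\label{eq:threshold}
U\;\le\;k\max(h,q)+\sum_{j:\,h<g_j/q}2g_j+\sum_{j:\,g_j/q\le h<g_j}C_j(h).
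\end{equation}

\emph{One step.} We integrate the terms of a step with gain $g$ and pair $(X,Y)$ against $dh/(2h^2)$ over $h\ge1$. The term $2g$ contributes $g-q$.

A class that contains a centre is lost entirely, so its centres start at height $0$. The centres have total mass $g$, of which at most $g-h$ lies above height $h$. They contribute at most $\int_{g/q}^g(g-h)\,dh/(2h^2)=\zeta$.

The left sides have total mass at most $g$. One that is not intact before the step has weight at most $\frac12$ at every threshold, so it contributes at most $\eta/(4g)$ per unit mass. An intact junction has a height $y\le g$ that does not depend on $h$. It is counted only for $g/q\le h<y$, so per unit mass it contributes at most
\[
\Bigl(\frac q{2g}-\frac1{2y}\Bigr)_+\le\Bigl(\frac\eta{2g}-\frac{g-y}{2g^2}\Bigr)_+ .
\]
Let $0\le p\le\eta/4$. Every left side thus contributes at most $(\eta/2-p)/g$ per unit mass, plus $\bigl(\frac pg-\frac{g-y}{2g^2}\bigr)_+$ if it is an intact junction. Over the heights $y\le g$ of one label the extra term integrates to at most $p^2$, and only $d_X$ labels can be involved. Choosing the best $p$, the left sides contribute at most $\eta/2-\ell(d_X)$. Likewise the right sides contribute at most $\eta/2-\ell(e_Y)$.

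\emph{Summing.} The step contributes at most $g-1+\zeta-\ell(d_X)-\ell(e_Y)$. Integrate \eqref{eq:threshold} over $[1,M]$ with $M=e^{2+2\varepsilon}$. Its first term gives at most $k(\frac12\ln M+\zeta)$, and the others are nonnegative, so
\[
\tfrac12(1-1/M)\,U\;\le\;G_k+k\bigl(\tfrac12\ln M-1-\varepsilon\bigr)=G_k.\qedhere
\]
\end{proof}

\subsection{The main theorem}

\begin{lemma}\label{lem:pair}
For all $d,e\ge0$ we have $\ell(d)+\ell(e)\ge\eta/4-de\,\eta^3/108$.
\end{lemma}

\begin{proof}
We have $\ell(d)=1/(4d)$ for $d\ge2/\eta$, and $\ell$ is affine on $[0,2/\eta]$ with $\ell(0)=\eta/4$. For $d,e\ge2/\eta$ the claim is the AM--GM inequality for $\frac1{4d}$, $\frac1{4e}$ and $de\,\eta^3/108$. It is clear if $de=0$. The other cases follow by affine interpolation, first in $d$ and then in $e$.
\end{proof}

\begin{theorem}[main theorem]\label{thm:main}
For every string $s$, every $k\ge1$ and every greedy run,
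\[
\BPE(s,k)\;\ge\;\tfrac12\bigl(1-e^{-2-1/(\sqrt k+11)}\bigr)\OPT(s,k).
\]
The factor is $\cc+\frac12e^{-2}k^{-1/2}-O(1/k)$, and it exceeds $c_k$ for all $k\ge36$.
\end{theorem}

\begin{proof}
For $k=1$ greedy is optimal. For $2\le k\le30$ the claim follows from $\rho_k\ge c_k\ge\frac12(1-e^{-2-2/k})$ \cite[Theorem~13]{bxb}, because $k\le2\sqrt k+22$.

Let $k\ge31$, $D=\sqrt k+9>14.5$ and $\eta=3/D$. The pairs $(X_j,Y_j)$ are distinct by (M2), so
\[
\sum_jd_{X_j}e_{Y_j}\le\Bigl(\sum_Xd_X\Bigr)\Bigl(\sum_Ye_Y\Bigr)\le k^2 .
\]
Lemma~\ref{lem:pair} and $k=(D-9)^2$ now give
\[
\varepsilon\;\ge\;\frac\eta4-\frac{k\eta^3}{108}-\frac{\eta^2}2+\frac{\eta^3}3-\frac{\eta^4}4
=\frac1{2D}-\frac{45}{4D^3}-\frac{81}{4D^4}\;\ge\;\frac1{2(D+2)} .
\]
The last step holds because $\frac{45}4+\frac{81}{4D}<12.7<\frac{D^2}{D+2}$. Apply Proposition~\ref{prop:degree}. Finally, for $k\ge36$ we have $-k\ln(1-\frac2k)-2<\frac2{k-2}\le\frac1{\sqrt k+11}$.
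\end{proof}

\begin{corollary}[small alphabets]\label{cor:alphabet}
If a fraction $\vartheta$ of greedy's steps have a long operand, then $\BPE\ge\frac12(1-e^{-2-\vartheta^2/16})\OPT$. Over an alphabet $\Sigma$, always $\vartheta\ge1-|\Sigma|^2/k$.
\end{corollary}

\begin{proof}
The case $\vartheta=0$ follows from Theorem~\ref{thm:main}. A step with a long operand has $d_X=0$ or $e_Y=0$, so $\varepsilon\ge\vartheta\eta/4-\eta^2/2$. Take $\eta=\vartheta/4$. By (M2), at most $|\Sigma|^2$ steps join two letters.
\end{proof}

\section{The upper bound}\label{sec:upper}

\begin{theorem}[construction]\label{thm:upper}
For every large $k$ there is a string on which every greedy run has
\[
\BPE/\OPT\;\le\;\cc+\tfrac23e^{-2}k^{-1/2}+O(k^{-3/4}).
\]
\end{theorem}

\begin{proof}
We first build a list of words with real weights, in which counts are weighted and no merge crosses between words.

\emph{The gadget.} For $d\ge2$ let $\kappa=d(d+1)$, and define $\theta\in(0,1)$ by
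\begin{equation}\label{eq:theta}
\sum_{t=1}^d(1-\theta^t)=1 .
\end{equation}
The letters are $X_u$, with $u$ modulo $d+1$, and $Y_v$, with $v$ modulo $d$. A time $j\ge0$ \emph{visits} the pair $X_uY_v$ if $j\equiv u\pmod{d+1}$ or $j\equiv v\pmod d$. The words are:
\begin{itemize}
\item $X_{j+t}\,Y_j\,X_j\,Y_{j+t}$ with weight $\theta^{j-\kappa}-\theta^{j+t-\kappa}$, for $0\le j<\kappa$ and $1\le t\le d$;
\item each $X_uY_v$ with weight $\theta^{j-\kappa}$, where $j$ is its first visit from time $\kappa$ on.
\end{itemize}
Write $\theta=e^{-x}$. The terms with $t\ge d/2$ in \eqref{eq:theta} show that $x=O(d^{-2})$. Expanding \eqref{eq:theta} then gives $1=x\kappa/2-x^2\kappa(2d+1)/12+O(d^{-2})$, so
\begin{equation}\label{eq:x}
x\kappa=2+\frac4{3d}+O(d^{-2}).
\end{equation}

\emph{The run.} The \emph{middle} pairs $Y_jX_j$, $0\le j<\kappa$, are distinct by the Chinese remainder theorem. By \eqref{eq:theta} the $j$th has count $\theta^{j-\kappa}$.

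A pair $X_uY_v$ occurs in the four-letter words of time $j$ only if $j$ visits it. If $j\equiv u$, it occurs once, at the right end of the word with $j+t\equiv v$. If $j\equiv v$ and $j\not\equiv u$, it occurs once, at the left end of the word with $j+t\equiv u$. In both cases $j+t$ is its next visit, so the weights telescope. Once the middle pairs before time $j$ are merged, $X_uY_v$ therefore has count $\theta^{j^*-\kappa}\le\theta^{j-\kappa}$, where $j^*$ is its first visit from time $j$ on.

A pair containing a new symbol occurs in one word only. Its count is at most $\theta^{-\kappa}(1-\theta^d)=O(1/d)$, which is below $1$ for all $d$ from some $d_0$ on. For such $d$ greedy may merge the middle pairs in order, and afterwards every count is at most $1$. It saves $G_{(d)}=(\theta^{-\kappa}-1)/(1-\theta)$.

\emph{The comparator.} Merge the $\kappa$ pairs $X_uY_v$, whose occurrences are disjoint. Exactly $2(d-t)$ of them are first visited at time $t<d$, and \eqref{eq:theta} says that $(1-\theta)\sum_{t<d}(d-t)\theta^t=1$. So the comparator saves $U_{(d)}=2\theta^{-\kappa}/(1-\theta)$, and $G_{(d)}/U_{(d)}=\frac12(1-\theta^\kappa)$. By \eqref{eq:x},
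\[
U_{(d)}=e^2\kappa+O(d),\qquad G_{(d)}-\cc U_{(d)}=\tfrac23d+O(1).
\]

\emph{All budgets and all ties.} Take the largest $d$ with $d(d+1)\le k$, and then the largest $d'$ with $d'(d'+1)\le k-d(d+1)$. Thus $d'=O(k^{1/4})$. Use both gadgets on disjoint alphabets, omitting the second if $d'<d_0$. Add two-letter words $Y_jX_j$ that multiply each middle count by $1+1/k$.

In an unfinished gadget the next middle pair is now the unique most frequent pair, and its count exceeds $1$. So every greedy run merges all middle pairs first. The remaining $O(k^{1/4})$ steps each save at most $1$. The comparator saves $U'=e^2k+O(\sqrt k)$, and greedy saves at most $\cc U'+\frac23\sqrt k+O(k^{1/4})$.

The strict comparisons survive a small perturbation to rational weights. Scale these to large integers, and write out the copies of the words with a distinct separator letter between consecutive copies.
\end{proof}

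\section{Overlapping counts}\label{sec:overlap}

\begin{theorem}[overlap greedy]\label{thm:overlap}
For every string $s$ and every $k\ge1$, every run of overlap greedy saves at least $0.4035\,\OPT(s,k)$.
\end{theorem}

The \emph{score} $r$ of a step is the overlapping count of its pair, and $o\le r$ is its gain. Choose the unit of mass so that the last score is $1$. By (M1) all scores are at least $1$, and all counts in $s_k$ are at most $1$. A \emph{self step} merges a pair $(X,X)$.

\subsection{The potential}

Put $\alpha=0.4035$, $\beta=0.2377$ and $\beta'=\frac12-\beta=0.2623$. The \emph{family} of a letter $x$ is the set of labels whose pair ends in $x$. For a family of size $p$ let $\beta_p=\beta$ if $p\le5$, and $\beta_p=\frac{2p}{2p+1}\beta'$ if $p\ge6$. For $h\ge1$ define
\[
\phi_p(h)=\min\bigl(\alpha,\tfrac12-\beta_p/h\bigr),\qquad \psi(h)=\min\bigl(\tfrac18,1-1/h\bigr),
\]
and let both vanish for $h<1$. Let $\Phi_p$ and $\Psi$ be their integrals from $0$, which are convex. Write $\phi=\phi_1$, $\Phi=\Phi_1$ and $\bar\phi(h)=\Phi(h)/h$. Then $\phi_p\le\phi$, and $\bar\phi$ is nondecreasing. The \emph{potential} is
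\[
\sum_{\text{labels}}\Phi_p(\text{mass of its intact junctions})+\sum_{\text{mixed pairs}}\Psi(\text{its count}),
\]
where $p$ is the size of the label's family. It is $0$ at the end of the run.

The \emph{allowance} of a letter with family size $p$ is $A(x)=p\beta_p\ln(\beta'/\beta_p)$. It satisfies
\begin{equation}\label{eq:allow}
A(x)\ge0.0234\,p\quad(p\le5),\qquad A(x)\ge\beta_p\Bigl(\frac12-\frac1{8p}\Bigr)>0.11\quad(p\ge6).
\end{equation}
The function $\Phi_p(h)-\alpha h$ is least at $h=\beta_p/0.0965$. Since $0.0965\,e>\beta'$, its value there is at least $-\frac12+\beta_p\ln(\beta'/\beta_p)$. So the initial potential is at least $\alpha U-k/2+\sum_xA(x)$.

A step that merges a mixed pair also leaves a \emph{ticket} on each letter it absorbs. The ticket is worth $t(r)=\frac14-0.1522/r$ per unit mass and may be spent once, later. The \emph{cost} of a step is the drop in potential, plus the tickets it leaves, minus those it spends.

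\begin{proposition}[cost of a step]\label{prop:step}
Tickets can be spent so that a self step on a letter $x$ costs at most $o-\frac12+A(x)$, and every other step costs at most $o-\frac12$.
\end{proposition}

Each letter has at most one self step, by (M2). Summing over the steps therefore proves Theorem~\ref{thm:overlap}. The rest of this section proves the proposition.

\subsection{Prices}

Let $b=\beta+\frac27=0.52341\ldots$, $P(r)=\frac12-\frac2{7r}$ and $B(r)=1-b/r$. For $r\ge1$ we have $P+\phi\le B$, $2\psi\le P$ and $\psi\le\phi$. The appendix proves the following.

\begin{lemma}[scalar inequalities]\label{lem:scalar}
Let $r\ge1$ and $n,l\ge0$.
\begin{enumerate}
\item[(a)] $\psi(r)+\Psi(r)/r+t(r)\le P(r)$.
\item[(b)] $\phi(r)+\bar\phi(r)+0.1739\le B(r)$.
\item[(c)] $n\bar\phi(N)-2\Psi(n)\le0.16\,n+0.048(N-n)$ if $N>0$ and $n\le N$.
\item[(d)] $\Phi(n+l)-\Phi(l)-l\,t(r)-2\Psi(n)\le0.1739\,n$ if $n+l\le r$.
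\item[(e)] $\Phi(N)+2\bigl[\Phi(r)-\Phi(r-n)-\Psi(n)+(N-n)\psi(r)\bigr]\le NB(r)$ if $\max(1,n)\le N\le r$.
\item[(f)] If $o\ge1$ and $\omega=\bar\phi(o)$, then
\[
\alpha+\omega+\min(\omega,0.16)\le1-\tfrac{0.533}o,\quad \alpha+\omega\le1-\tfrac{0.5965}o,\quad 0.1739+2\omega\le1-\tfrac{0.826}o .
\]
\end{enumerate}
\end{lemma}

Fix a step. We make its replacements one at a time from left to right, and inspect the sides of each just before making it. An intact junction is \emph{heavy} if its label has intact mass above $1$ before the step. Other intact cuts cost nothing. Convexity gives three pricing rules.
\begin{itemize}
\item[(R1)] A side that is a mixed pair costs at most $\psi(r)$ per unit mass. A set of replacements of mass $n$ that all create the same mixed pair earns a credit $\Psi(n)$.
\item[(R2)] Junctions of mass $n$ from one label cost at most $\Phi(r)-\Phi(r-n)\le n\phi(r)$, whatever their heights.
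\item[(R3)] A label whose pair is being merged loses all its intact mass $N$, and $N\le o$. We price its junctions uniformly, at $\bar\phi(N)\le\bar\phi(o)$.
\end{itemize}
Credits of disjoint sets add, since $\Psi$ is superadditive. Rule (R1) also covers a pair created and destroyed within the step, because $\Psi(c-c')\ge\Psi(c)-\psi(r)c'$ for $c'\le c\le r$.

Losses confined to one family are cheaper than (R2) suggests.

\begin{lemma}[one family]\label{lem:family}
Junctions of total mass $\lambda\le r$, taken from $n$ labels of one family of size $p$, cost at most $\lambda P(r)$ plus a \emph{premium} of at most $b-\frac12$. If $p\le5$, the premium is at most $0.0043\,n$.
\end{lemma}

\begin{proof}
Let $\beta_p\le\gamma\le\frac27$. If we charge $\frac12-\gamma/r$ per unit mass, one label costs at most an additional
\[
\int_0^r\Bigl(\frac\gamma r-\frac{\beta_p}h\Bigr)_+dh=\gamma-\beta_p-\beta_p\ln\frac\gamma{\beta_p}\le\frac{(\gamma-\beta_p)^2}{2\beta_p}.
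\]
For $p\le5$ take $\gamma=\frac27$. The integral is then below $0.0043$, and $5\cdot0.0043<b-\frac12$.

For $p\ge6$ put $\delta=\beta'-\beta_p=\beta_p/(2p)$ and $\gamma=\beta'+\delta<\frac27$. Each label adds at most $\delta/p$, so the premium is at most $(\frac27-\gamma)+\delta=b-\frac12$.
\end{proof}

A replacement is \emph{open} if it belongs to a self step on $X$ and the token after it is another $X$. All other replacements are \emph{closed}. The occurrences counted by the score are the centres and the right sides of open replacements. So the open mass is $u=r-o$, the closed mass is $r-2u$, and
\begin{equation}\label{eq:budget}
(r-2u)\Bigl(1-\frac1{2r}\Bigr)+u\Bigl(1-\frac1r\Bigr)=o-\frac12 .
\end{equation}

\subsection{Steps with a long operand}

At a mixed step the centres cost $\Psi(r)$ in all. Per unit mass, the side at the letter costs at most $\phi(r)$, the other side at most $\psi(r)$, and the ticket $t(r)$. By Lemma~\ref{lem:scalar}(a) the total is at most $rB(r)<o-\frac12$.

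If both operands are long, only mixed sides have a cost. A closed replacement costs at most $2\psi(r)\le1-\frac1{2r}$, and an open one at most $\psi(r)\le1-\frac1r$. Apply \eqref{eq:budget}.

\subsection{Steps on two letters}

Let the step merge the letters $(x,y)$, possibly equal. A \emph{triple} is a replacement whose centre and sides are all heavy. Its \emph{top} is the last of the three nodes that the optimum creates. The span of the top contains all four letters $wxyz$ around the centre. So the label of the top, and which of the three cuts it is, determine these letters and the other two labels. In a self step $w\ne x$, since the scan would otherwise have replaced $wx$.

A \emph{side batch} consists of all triples with a given top label on a given side. We exclude open triples whose top is the right side; they are treated in Section~\ref{sec:self}. The triples of a side batch are all open or all closed.

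\begin{lemma}[side batches]\label{lem:side}
After spending tickets and taking the credits of (R1), the top junctions of a side batch of mass $n$ cost at most $0.1739\,n$.
\end{lemma}

\begin{proof}
Suppose that the top label $R$ is on the left, so its word contains $w|xyz$, with the bar at the junction. Consider an intact junction of $R$ whose following letters $xy$ are not replaced in this step. Then its $y$ was absorbed earlier, by a merge with a token beginning with $z$. That token was not the letter $z$: the pair $yz$ still occurs in the triples, so by (M2) it has not been merged. The merge was therefore mixed, and this $y$ holds a ticket worth at least $t(r)$ per unit mass. For a top on the right, with word containing $wxy|z$, the same argument finds a ticket on $x$. In a self step, $w\ne x$ ensures that $xx$ is replaced whenever both letters are single.

Give the batch the lowest of the heights lost by $R$, say $(l,l+n]$. Every junction below it survives the step, so it has a ticket, which we spend. A label can be the top of both a left and a right batch only if $x\ne y$. In that case put the right batch directly above the left one. The junctions of the left batch were still intact when the scan reached them, so the letters $xy$ before them were not replaced. They too supply tickets to the right batch.

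All triples of the batch create the same two mixed pairs and earn $2\Psi(n)$. Lemma~\ref{lem:scalar}(d) gives the bound. No ticket is spent twice: the absorbed position and the direction of absorption determine both the junction that spends it and the pair being merged.
\end{proof}

\begin{lemma}[closed replacements]\label{lem:closed}
The closed replacements cost at most $B(r)$ per unit mass, plus one premium from Lemma~\ref{lem:family} for the family of $x$.
\end{lemma}

\begin{proof}
We divide them into four groups.

\emph{1. Central batches.} Take a label with pair $(x,y)$ and intact mass $N>1$ whose word contains $wx|yz$. In a self step require also $w,z\ne x$. Each of its intact junctions is the centre of a closed replacement, and these replacements form its \emph{central batch}. Their left sides are junctions of one label. If mass $n$ of them is intact, the left sides cost at most $\Phi(r)-\Phi(r-n)-\Psi(n)+(N-n)\psi(r)$. The same holds on the right, possibly with another $n$. Averaging two instances of Lemma~\ref{lem:scalar}(e) bounds the cost of the batch by $NB(r)$. Every closed triple whose top is its centre lies in a central batch, and no member of a side batch does.

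\emph{2. Closed side batches.} By Lemma~\ref{lem:side} these cost at most $0.1739+\bar\phi(r)+\phi(r)\le B(r)$ per unit mass.

\emph{3. Other replacements with a heavy centre.} These are not triples. They cost at most $\bar\phi(r)+\phi(r)+\frac18\le B(r)-0.048$ per unit mass.

\emph{4. The rest.} The centre is free and the right side costs at most $\phi(r)$. A left side that is not heavy costs at most $\psi(r)\le P(r)$. The heavy left sides belong to the family of $x$, and Lemma~\ref{lem:family} applies to them.
\end{proof}

If $x\ne y$, all replacements are closed and the step costs at most $rB(r)+b-\frac12=o-\frac12$.

\subsection{Self steps on a letter}\label{sec:self}

Let the step merge $(x,x)$, and let $p$ be the size of the family of $x$.

\paragraph{Case 1: no junction with pair $(x,x)$ is heavy.} Give each replacement its share of \eqref{eq:budget}. Centres and the right sides of open replacements are free. So a replacement stays within its share unless its left side is a junction at a height $h>1$. Its excess is then at most $\phi_p(h)-(\frac12-\beta'/r)$ if it is closed, and $\phi_p(h)-(1-\frac1r)$ if it is open. We show that the total excess is at most $A(x)$.

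Let $p\le5$. One of the two bounds dominates the other at every height, so we may integrate each alone over a label. The first gives at most $0.0043$, as in Lemma~\ref{lem:family}. For $r\le1.35$ the second gives $(r-1)(\frac1r-\frac12)-\beta\ln r$. This is largest at $r=\sqrt{2+\beta^2}-\beta$, where it is below $0.02334$. For $r\ge1.35$ the second gives at most $(r-1)(\frac{1-\beta}r-\frac12)_+<0.0227$. By \eqref{eq:allow} the allowance suffices.

Let $p\ge6$, and put $\delta=\beta'-\beta_p$ and $\xi=(1-\beta_p)/r-\frac12$. The excess per unit mass is at most $\delta/r$ for closed replacements and $\xi$ for open ones. The closed mass plus twice the open mass is $r$, and the mass above height $1$ is at most $p(r-1)$. If $\xi\le2\delta/r$, the total is at most $\delta<A(x)$. Otherwise it is at most $\xi\min(r/2,\,p(r-1))$. This is largest at $r=\frac{2p}{2p-1}$, where it equals $\frac{p-1}{4p-2}-\frac{\beta_p}2$. By \eqref{eq:allow} the allowance suffices, since
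\[
\beta_p\Bigl(1-\frac1{8p}\Bigr)=0.2623-\frac{1.3115}{8p+4}\;\ge\;\frac14-\frac1{8p-4}=\frac{p-1}{4p-2}.
\]

\paragraph{Case 2: some junction with pair $(x,x)$ is heavy.} Then $o>1$ and $p\ge1$. Put $\omega=\bar\phi(o)$. Lemma~\ref{lem:closed} covers the closed replacements. The centre and right side of an open replacement each cost at most $\omega$, by (R3). Per unit mass, an open replacement therefore costs at most
\begin{itemize}
\item $\frac18+2\omega$ if its left side is not heavy;
\item $\alpha+\omega$ if its left side is heavy but it is not a triple;
\item $0.1739+2\omega$ if it is a triple with its top on the left (Lemma~\ref{lem:side});
\item $\alpha+2\omega$ if it is a triple whose top has pair $(x,x)$.
\end{itemize}

When $\omega>0.16$ we improve the last bound. The top label $R$ of such a triple has a word containing $wx|xx$ or $wxx|x$, with $w\ne x$. In the first form, each intact junction of $R$ is the centre of the first replacement in a run. In the second it is the right side of such a replacement, unless the first $x$ has been absorbed. It is then a centre whose left side is not intact. Hence each intact junction of $R$ belongs either to a triple with top $R$, or to a replacement that is neither a triple nor in a central batch. No replacement meets two such labels. If one did, its right side would have the second form and its centre the first, and each node would be an ancestor of the other.

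Let $R$ have intact mass $N$, of which $n$ lies in its own triples. These earn $2\Psi(n)$. By Lemma~\ref{lem:scalar}(c), their top junctions cost at most $0.16\,n$ if we move a charge of $0.048$ per unit mass to the other replacements that meet $R$. The closed ones lie in group~3 of Lemma~\ref{lem:closed} and have room for it. The open ones then cost at most $0.173+2\omega$ or $\alpha+\omega+0.048$.

By Lemma~\ref{lem:scalar}(f), the open replacements thus cost at most $1-a/o$ on average, with $a=0.533$. We may take $a=0.5965$ if there is no open triple. We may take $a=0.826$ if $p=1$, since then no left side is heavy. As $(r-2u)B(r)+u=o-b+2bu/r$, the step costs at most $o-b+\text{premium}+E$, where
\[
E=u\Bigl(\frac{2b}r-\frac ao\Bigr)=2b+a-\frac{2bo}r-\frac{ar}o\le\bigl(\sqrt{2b}-\sqrt a\bigr)^2 .
\]
For the three values of $a$ this is below $0.086$, $0.063$ and $0.014$.

If $p\ge6$, then $E<A(x)$ and we are done. If $p\le5$, it suffices that $E+\text{premium}\le0.0234(p+1)$, because $b-\frac12>0.0234$. Labels with pair $(x,x)$ add nothing to the premium.
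\begin{itemize}
\item If there is an open triple, its three labels are distinct and two of them have pair $(x,x)$. So $p\ge3$, and the sum is at most $0.086+0.0043(p-2)$.
\item Otherwise the sum is at most $0.063+0.0043(p-1)$ for $p\ge2$, and $0.014$ for $p=1$.
\end{itemize}
Each of these is at most $0.0234(p+1)$. This proves Proposition~\ref{prop:step} and Theorem~\ref{thm:overlap}.\qed

\section{Word tables and string-identified symbols}\label{sec:tables}

A word table is a list of words with positive real weights, as in Section~\ref{sec:upper}. For either ranking rule and a fixed budget, a ratio guaranteed for all runs on all strings is also guaranteed on word tables \cite[Lemma~21]{bxb}. If symbols are identified by their spelling, the runs and the optimum do not change, provided that the spelling of a factor of the input determines its initial symbols \cite[Proposition~23]{bxb}. Theorems~\ref{thm:main} and~\ref{thm:overlap} therefore hold in both settings.

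\section{Related work}

\paragraph{Guarantees for greedy BPE.} Zouhar et al.\ \cite{zouhar} gave the first analysis, in terms of a curvature parameter that depends on the input. The first constant guarantee and the upper bound $\cc$ are due to Kozma and Voderholzer \cite{kv}. As reported in \cite{bxb}, Yang \cite{yang} independently found inputs with limit $\cc$, using the same blocking mechanism, and proved $c_k$ against optima with tokens of at most three letters.

\paragraph{Fixed alphabets.} On a fixed alphabet the ratio tends to $1$. The bound of \cite[Theorem~5(b)]{fixed} is $(1+\frac2{M-1}+\frac{2N_M}k)^{-1}$, where $N_M$ counts the distinct factors of lengths $2$ to $M$. In the worst case it passes $\cc$ only at budgets of order $|\Sigma|^3$. Corollary~\ref{cor:alphabet} applies from $|\Sigma|^2$ on.

\section{Limitations and open problems}\label{sec:limits}

\paragraph{Replacement counts.} For $k\le35$, Theorem~\ref{thm:main} does not improve on $c_k$. The leading coefficient of $\rho_k-\cc$ is determined only up to a factor $\frac43$. Our lower bound treats the left and right losses of a label separately, and a sharper bound would need to account for their interaction.

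\paragraph{Overlapping counts.} The exact constant remains open, within $[0.4035,\,0.40407]$.

\paragraph{What is measured.} All results concern the saving on the training text and assume that the trainer uses its whole budget.

\appendix
\section{Proof of the scalar inequalities}

Put $m=\beta/0.0965=2.46321\ldots$ and $n_0=1.0683$. Then $\Phi(h)=\frac12(h-1)-\beta\ln h$ on $[1,m]$, and $\Phi(h)=\alpha h-\nu$ for $h\ge m$, with $\nu=0.47657\ldots$. For $h\ge\frac87$ we have $\Psi(h)=h/8-\ln\frac87$. Since $n_0>8\ln\frac87$, convexity gives
\begin{equation}\label{eq:kink}
2\Psi(h)\ge\tfrac14(h-n_0)_+,\qquad \Phi(h)\le\alpha(h-1)_+ .
\end{equation}

\paragraph{(a)} The claim is $r\psi(r)+\Psi(r)-r/4\le0.1522-\frac27=-0.13351\ldots$. The left side increases on $[1,\frac87]$, and afterwards equals $-\ln\frac87=-0.13353\ldots$.

\paragraph{(b)} On $[1,m]$ the claim is $\frac3{14}+\beta\ln r\ge0.1739\,r$. The left side is concave, and the claim holds at $r=1$ and at $r=m$, where it reads $0.42856\ldots\ge0.42835\ldots$. For $r\ge m$, the function $B-\phi-\bar\phi=0.193-(b-\nu)/r$ is increasing.

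\paragraph{(c)} After the substitution \eqref{eq:kink} for $\Psi$, the claim is piecewise linear in $n$. It suffices to check $n=0$, $n=N$ and, if $N\ge n_0$, $n=n_0$. The first is trivial. The second follows from $\alpha(N-1)_+\le0.16N+\frac14(N-n_0)_+$. The third is
\[
n_0\bigl(\bar\phi(N)-0.16\bigr)\le0.048(N-n_0).
\]
For $N\le1.7$ the left side is negative. On $[1.7,2.2]$ the number $0.03$ separates the two sides, as $\bar\phi(2.2)<0.1876$. On $[2.2,m]$ the number $0.054$ does, as $\bar\phi(m)<0.2101$. For $N\ge m$ the claim is $0.2915\,n_0\le0.048N+n_0\nu/N$. Here the left side is below $0.312$, and the right side is at least $2\sqrt{0.048\,n_0\nu}>0.312$.

\paragraph{(d)} Let $r\le2.05$. Then $\bar\phi(r)\le\bar\phi(2.05)<0.173$. Also $\Phi(r)\le r\,t(r)$, by convexity and the values at $1$ and $2.05$. Hence $\Phi(n+l)\le(n+l)\bar\phi(r)\le0.173\,n+l\,t(r)$.

Let $r\ge2.05$, so $t(r)>0.1757$, and drop the constraint $n+l\le r$. The left side is convex in $l$ on $[0,1]$. It decreases for $l\ge1$, because $\alpha-\phi(1)<0.1757$. The case $l=0$ follows from (c) with $N=n$. For $l=1$, the function $\Phi(n+1)-\frac14(n-n_0)_+-0.1739\,n$ increases up to $n_0$ and then decreases. Its value at $n_0$ is below $0.17564$.

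\paragraph{(e)} The left side minus the right is nonincreasing in $N$, since $\phi+2\psi\le B$. So take $N=\max(1,n)$. With $\tilde\phi=\max(\phi,\frac18)$ and $c=r-N$, it suffices to prove
\[
F(N,c)=\Phi(N)-2\Psi(N)-N+2\int_c^{c+N}\tilde\phi+\frac{bN}{N+c}\le0\qquad(N\ge1,\ c\ge0).
\]
If $r\le1.4$, then $F\le3\Phi(r)+\frac14-B(r)$. This is convex in $r$, and negative at $1$ and at $1.4$.

Let $r\ge1.4$. We have $\partial F/\partial c=2\phi(r)-2\tilde\phi(c)-bN/r^2$.
\begin{itemize}
\item For $c<1$ this is at least $2\phi(1.4)-\frac14-b/1.4>0$.
\item For $c\ge1$ and $r\le m$ it equals $N(2\beta r-bc)/(cr^2)$, which is positive because $r/c\ge m/(m-1)$.
\item For $c\ge m$ it is negative.
\end{itemize}
So we may assume $1\le c\le m\le r$. Put $z=\ln(m/c)$. The integral equals $\alpha N-\beta(z-1+e^{-z})$. Also $\frac N{N+c}\le\frac N{N+m}+\frac z4$, since the derivative of the left side with respect to $\ln c$ is at least $-\frac14$. The function $bz/4-2\beta(z-1+e^{-z})$ is largest at $1-e^{-z}=b/(8\beta)$, where it is below $0.02$. Thus
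\[
F\le f(N)=\Phi(N)-\tfrac14(N-n_0)_+-0.193N+\frac{bN}{N+m}+0.02 .
\]
For $N\ge m$,
\[
f(N)\le0.4313-0.0395(N+m)-\frac{bm}{N+m}\le0.4313-2\sqrt{0.0395\,bm}<-0.01 .
\]
On $[1,n_0]$ and on $[n_0,m]$ we have $f''=\beta/N^2-2bm/(N+m)^3>0$, because $(N+m)^3\ge\frac{27}4mN^2$. It remains to check the endpoints: $f(1)<-0.02$ and $f(n_0)<-0.009$.

\paragraph{(f)} Multiply by $o$. The last two claims follow from $\Phi(o)\le\alpha(o-1)$. The first says that $0.5965\,o-2\Phi(o)$ or $0.4365\,o-\Phi(o)$ is at least $0.533$. Both exceed $0.533$ at $o=1.93$, since $\Phi(1.93)<0.3088$. The former is concave and equals $0.5965$ at $o=1$, which covers $o\le1.93$. The latter is increasing, which covers $o\ge1.93$.\qed

\end{document}
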